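\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\nat}{\mathbb N}
\newcommand{\rat}{\mathbb Q}
\newcommand{\relu}[1]{\sigma\langle #1\rangle}
\newcommand{\halt}{q_{\mathrm{halt}}}

\title{A Short Proof of Undecidability for\\ Recurrent Neural Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gilroy, Maletti, May, and Knight proved that consistency, the best
string problem, equivalence, and minimization are undecidable for single-layer
recurrent neural networks (RNNs) with ReLU activation, rational weights, and
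softmax output. We give a short, self-contained proof in which one network
settles all four problems. Its transition matrix is a product of two matrices
read off from a counter machine, its output depends on a single neuron, and
its analysis needs only a geometric series. The same network shows that the
length of the best string has no computable bound. We also give a short proof
that finding the best string of polynomial length is NP-hard and APX-hard.
\end{abstract}

\section{Introduction}

An RNN language model reads a string from left to right and, after each
letter, gives a probability to every possible next letter and to stopping.
Multiplying these probabilities gives the string a weight. \citet{chen} showed
that basic questions about the resulting weighted language have no algorithmic
solution.

Their proof has three stages. It imports the simulation of Turing machines by
\citet{ss}, converts the saturated activations of that simulation into ReLUs,
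and attaches output gadgets, one of which is analyzed with infinite products.
\citet{cotterell} give a textbook treatment based on two-stack pushdown
automata.

Counter machines are known to suit ReLUs better than stacks do. The closest
predecessor of our simulation is that of \citet{hyotyniemi}, from whom we take
the representation of states and counters by neurons and the zero test by
clipped subtraction. His network routes each conditional jump through
intermediate states and is verified separately for each kind of instruction.
\citet{sz} build a gadget for each kind of instruction, and use either six
hidden layers or seven iterations per machine step.

We simplify both the simulation and the reductions. First, a step of a counter
machine has the form $v\mapsto A\relu{Bv}$, where $\sigma$ is the ReLU, so the
RNN with transition matrix $BA$ runs the machine in real time. Second, the
output gadgets can all be replaced by one more counter, which counts up until
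the machine halts and then counts back down. Table~\ref{tab} compares the
proofs. Substituting Hy\"otyniemi's network into the original argument would
change only its first row.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}\hline
 & \citet{chen} & This paper\\ \hline
Simulation & cited, then converted to ReLU & one identity (Lemma~\ref{lem:sim})\\
Networks per machine & two & one\\
Output control & three-neuron gadget & one counter\\
Estimates & three lemmas on infinite products & $\sum_{j\ge1}7^{-j}=1/6$\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs of the Main Theorem.}
\label{tab}
\end{table}

The result we reprove consists of Theorems 6, 8, 12, and 13 of \citet{chen}.
Their theorems are numbered throughout as in the arXiv version.

\begin{maintheorem}
The following questions are undecidable, even for RNNs with integer parameters
over a one-letter alphabet.
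\begin{itemize}
\item Consistency: Do the weights of all strings sum to $1$?
\item Best string: Does some string have weight above a given threshold?
\item Equivalence: Do two RNNs give every string the same weight?
\item Minimization: Is there an equivalent RNN with at most a given number of
neurons?
\end{itemize}
\end{maintheorem}

The four parts are Theorems \ref{thm:cons}, \ref{thm:best}, \ref{thm:eq},
and~\ref{thm:min} below. The only outside fact they use is the undecidability
of the halting problem for Turing machines. Section~\ref{sec:best} also treats
the companion results on best strings of consistent RNNs, on which the Main
Theorem does not depend.

\section{Definitions and notations}

We use the model of \citet{chen}. Let $\Sigma$ be a finite alphabet, let
$\$\notin\Sigma$ be a delimiter, and put $\Sigma_{\$}=\Sigma\cup\{\$\}$. The
ReLU $\relu{x}=\max(0,x)$ acts on vectors componentwise, and
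$\nat=\{0,1,2,\dots\}$.

\begin{definition}
An \emph{RNN} $R=\langle\Sigma,N,h_{-1},W,W',E,E'\rangle$ has a finite set $N$
of neurons and parameters $h_{-1}\in\rat^N$, $W\in\rat^{N\times N}$,
$W'_b\in\rat^N$ for $b\in\Sigma_{\$}$, $E\in\rat^{\Sigma_{\$}\times N}$, and
$E'\in\rat^{\Sigma_{\$}}$. For $s=s_1\cdots s_n\in\Sigma^*$, put
$s_0=s_{n+1}=\$$. The \emph{hidden states} and \emph{scores} at times
$0\le t\le n$ are
\[
h_{s,t}=\relu{Wh_{s,t-1}+W'_{s_t}},\qquad E_{s,t}=Eh_{s,t}+E',
\]
where $h_{s,-1}=h_{-1}$. The \emph{weight} of $s$ is
\[
R(s)=\prod_{t=0}^n
\frac{e^{E_{s,t}(s_{t+1})}}{\sum_{b\in\Sigma_{\$}}e^{E_{s,t}(b)}} .
\]
We write $|R|$ for the length of the binary description of $R$.
\end{definition}

If $\Sigma=\{a\}$, hidden states and scores depend only on $t$, and we write
$h_t$ and $E_t$. The \emph{stopping probability} at time $t$ is
$p_t=1/(1+e^{E_t(a)-E_t(\$)})\in(0,1)$. By definition and by telescoping,
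\begin{equation}\label{eq:unary}
R(a^n)=p_n\prod_{t<n}(1-p_t),\qquad
\sum_{m<n}R(a^m)=1-\prod_{t<n}(1-p_t).
\end{equation}

\begin{definition}
A \emph{counter machine} has disjoint finite sets $Q$ of states and $C$ of
counters. The counters hold natural numbers. Each state $q$ tests a counter
$r_q$ and has two \emph{branches}, one taken if $r_q$ is positive and the other
if it is zero. A branch names the next state and adds a fixed natural number
to each counter. The positive branch may also subtract $1$ from $r_q$.

The machine starts in a given state with all counters zero. It \emph{halts
after $T$ steps} if that is when it first reaches a distinguished state
$\halt$.
\end{definition}

Whether a counter machine halts is undecidable \citep{minsky}; the appendix
recalls the short proof. By prefixing two idle states, we always assume
$T\ge2$.

\section{Consistency}

An RNN $R$ is \emph{consistent} if $\sum_{s\in\Sigma^*}R(s)=1$. A neuron that
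counts time is enough to destroy consistency \citep{chen,du}. The following
instance fixes the scores that we use in the reduction.

\begin{example}\label{ex}
Let $\Sigma=\{a\}$. Suppose that some neuron has the value $z_t\in\nat$ at
time $t$, and set
\begin{equation}\label{eq:scores}
E_t(a)=4z_t,\qquad E_t(\$)=2 .
\end{equation}
Then $p_t=1/(1+e^{4z_t-2})$. Since $e^2>7$, and $4z-2\ge2z$ for $z\ge1$,
\begin{equation}\label{eq:bounds}
p_t<7^{-z_t}\quad\text{if }z_t\ge1,\qquad\qquad
1-p_t<\tfrac17\quad\text{if }z_t=0 .
\end{equation}
Let $R_\infty$ be the RNN with these scores and the single neuron
$z_t=\relu{z_{t-1}+1}$, where $z_{-1}=0$. Here $z_t=t+1$, so $R_\infty$ is
inconsistent:
\[
\sum_{n\ge0}R_\infty(a^n)\le\sum_{n\ge0}p_n<\sum_{j\ge1}7^{-j}=\tfrac16 .
\]
\end{example}

\paragraph{Consistency:} Given an RNN $R$, decide whether it is consistent.

\medskip
We will build an RNN that behaves like $R_\infty$ until a given machine halts.
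The first step is to run the machine.

\begin{lemma}\label{lem:sim}
From a counter machine one can compute an integer matrix $W$ and an integer
vector $h_{-1}$ with the following property. In the sequence
$h_t=\relu{Wh_{t-1}}$, each counter has a neuron whose value at time $t$ is
the content of that counter after $t+1$ steps.
\end{lemma}

\begin{proof}
Write a configuration as a vector $v\in\nat^{Q\cup C}$, with $1$ at the current
state, $0$ at the other states, and the counter contents on $C$. Taking a
branch adds a fixed integer vector to $v$. Call it $u_q$ for the positive
branch of $q$ and $u'_q$ for the zero branch. The number
\[
y(q)=\relu{v(q)-v(r_q)}
\]
is $1$ if $q$ is the current state and $r_q$ is zero, and is $0$ otherwise.
Hence the next configuration is
\[
A(v,y)=v+\sum_{q\in Q}\bigl(v(q)\,u_q+y(q)\,(u'_q-u_q)\bigr),
\]
and $A$ is a linear map. Since $v\ge0$, we also have $(v,y)=\relu{Bv}$ for the
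linear map $Bv=\bigl(v,\,(v(q)-v(r_q))_{q\in Q}\bigr)$. So the configurations
$v_0,v_1,\dots$ of the machine satisfy $v_{t+1}=A\relu{Bv_t}$.

Take $W=BA$ and $h_{-1}=\relu{Bv_0}$. By induction,
\[
h_t=\relu{BA\,\relu{Bv_t}}=\relu{Bv_{t+1}},
\]
and the first block of this vector is $v_{t+1}$.
\end{proof}

Now let $M$ be a counter machine. Give it a new counter $z$, the \emph{clock},
and let both branches of every state other than $\halt$ add $1$ to $z$. In
$\halt$, let the machine test $z$, subtract $1$ if it is positive, and remain
in $\halt$ in either case. Apply Lemma~\ref{lem:sim} to this machine, and let
$z_t$ be the value of the neuron for $z$. Together with $W'_a=W'_{\$}=0$ and
the scores~\eqref{eq:scores}, this defines an RNN $R_M$ over $\{a\}$ with
integer parameters.

\begin{lemma}\label{lem:main}
If $M$ does not halt, then $R_M(s)=R_\infty(s)$ for all $s$. If $M$ halts after
$T$ steps, then $R_M$ is consistent and $R_M(a^{2T-1})>\frac12$.
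\end{lemma}

\begin{proof}
If $M$ does not halt, then $z_t=t+1$, as in $R_\infty$. Otherwise
\begin{equation}\label{eq:tent}
(z_0,z_1,z_2,\dots)=(1,2,\dots,T,\dots,2,1,0,0,\dots),
\end{equation}
with the first $0$ at time $n=2T-1$. By~\eqref{eq:bounds} we have
$1-p_t<\frac17$ for all $t\ge n$, so by~\eqref{eq:unary} the weights sum
to~$1$. Each positive integer occurs at most twice in~\eqref{eq:tent}. The
inequality $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$ therefore gives
\[
R_M(a^n)\ \ge\ 1-(1-p_n)-\sum_{t<n}p_t\ >\ 1-\tfrac17-2\cdot\tfrac16\ >\ \tfrac12 .
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cons}
No algorithm decides whether an RNN is consistent.
\end{theorem}

\begin{proof}
By Example~\ref{ex} and Lemma~\ref{lem:main}, $R_M$ is consistent exactly when
$M$ halts.
\end{proof}

\section{Highest-weighted string}\label{sec:best}

For probabilistic finite automata, finding a most probable string is NP-hard
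\citep{ch}. For RNNs, \citet{chen} distinguish three problems. In each, the
input is an RNN $R$ and a rational $c\in(0,1)$.
\begin{enumerate}
\item \textbf{Best string:} Decide whether $R(s)>c$ for some $s$.
\item \textbf{Consistent best string:} The same, with $R$ promised to be
consistent.
\item \textbf{Consistent best string of polynomial length:} The same as the
second problem, but requiring $|s|\le\mathcal P(|R|)$ for a fixed polynomial
with $\mathcal P(x)\ge x$.
\end{enumerate}

\begin{theorem}\label{thm:best}
No algorithm decides the best string problem, even for $c=\frac12$.
\end{theorem}

\begin{proof}
If $M$ halts, $R_M$ gives some string a weight above $\frac12$. Otherwise all
its weights are below~$\frac16$.
\end{proof}

The rest of this section concerns Theorems 9--11 of \citet{chen}. The first
proof is their enumeration, to which we add a justification of the exact
comparisons.

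\begin{theorem}\label{thm:dec}
There is an algorithm for the consistent best string problem.
\end{theorem}

\begin{proof}
Multiplying out writes $1/R(s)$ as a finite sum $\sum_ie^{\alpha_i}$ with
computable rationals $\alpha_i$. If all $\alpha_i$ are zero, this is a known
integer. Otherwise it is a nonconstant integer Laurent polynomial in $e^{1/d}$,
where $d$ is a common denominator of the $\alpha_i$. As $e$ is transcendental,
we then have $R(s)\ne c$, and a sufficiently good approximation shows which is
larger. So $R(s)>c$ is decidable for each $s$.

Enumerate $\Sigma^*$. At stage $i$, answer ``yes'' if the $i$-th string has
weight above $c$. Otherwise compute a rational lower bound, accurate to $1/i$,
on the total weight of the first $i$ strings. Answer ``no'' if it exceeds
$1-c$, since the remaining strings then have total weight below $c$. By
consistency the lower bounds tend to $1$, so the procedure stops.
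\end{proof}

\begin{theorem}\label{thm:len}
There is no computable function $g$ such that every consistent RNN $R$ has a
highest-weighted string of length at most $g(|R|)$.
\end{theorem}

\begin{proof}
If $M$ halts after $T$ steps, then $R_M$ is consistent and $a^{2T-1}$ carries
more than half of its weight. It is thus the only highest-weighted string, and
$T\le g(|R_M|)$. Running $M$ for $g(|R_M|)$ steps would decide whether it
halts.
\end{proof}

For the third problem we keep the plan of \citet{chen}: the string is an
assignment, and the constraints govern the stopping probability. Reductions
from satisfiability of this kind also appear in \citet{mh} and \citet{pr}. Our
network does not need to know its position in the string, because it reads
\emph{every} string as an assignment.

\begin{theorem}\label{thm:np}
The consistent best string problem of polynomial length is NP-hard, and its
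maximization version is APX-hard. Unless $\mathrm P=\mathrm{NP}$, the latter has
no polynomial-time approximation within any constant factor.
\end{theorem}

\begin{proof}
Take a 3-CNF formula with variables $x_1,\dots,x_n$ and $m$ clauses. A string
$s\in\{0,1\}^*$ assigns to $x_j$ its $j$-th letter from the end, or $0$ if
$j>|s|$. Let $f(s)$ be the number of clauses that this assignment falsifies.

The RNN $R$ has neurons $1,\dots,n$ and a neuron for each clause $D$, all
initially zero. At time $t$, abbreviate $\xi_1=s_t$ (reading $\$$ as $0$) and
$\xi_j=h_{s,t-1}(j-1)$ for $j\ge2$. Set
\[
h_{s,t}(j)=\relu{\xi_j},\qquad
h_{s,t}(D)=\sigma\Bigl\langle1-\sum_{x_j\in D}\xi_j
   -\sum_{\neg x_j\in D}(1-\xi_j)\Bigr\rangle .
\]
Then $\xi$ is the assignment given by $s_1\cdots s_t$, and $h_{s,t}(D)$ is $1$
if $\xi$ falsifies $D$ and $0$ otherwise. Give both letters the score $0$, and
give $\$$ the score $-K\sum_Dh_{s,t}(D)$, where $K=2(n+1)$. The construction
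takes polynomial time, and $n\le|R|\le\mathcal P(|R|)$.

The stopping probability is always at least $e^{-Km}/3$. The probability of
producing $\ell$ letters without stopping therefore tends to $0$ as $\ell$
grows, so $R$ is consistent. Every softmax denominator lies between $2$ and
$3$, so
\[
3^{-(|s|+1)}e^{-Kf(s)}\ \le\ R(s)\ \le\ e^{-Kf(s)} .
\]
If the formula is satisfiable, some string of length $n$ has weight at least
$3^{-(n+1)}$. If not, every weight is at most $e^{-K}<7^{-(n+1)}$. The threshold
$c=4^{-(n+1)}$ gives NP-hardness.

Let $s^*$ be a string of length $n$ that encodes an optimal assignment. If
$f(s)>f(s^*)$, the same bounds give $R(s)<(3/7)^{n+1}R(s^*)$. So any string
whose weight is within a factor $2^{n+1}$ of the optimum encodes an optimal
assignment. This excludes constant-factor approximation unless
$\mathrm P=\mathrm{NP}$. It is also a PTAS reduction from MAX-3SAT, which is
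APX-complete \citep{ausiello}.
\end{proof}

\citet{chen} also assert membership in NP, by guessing $s$ and checking
$R(s)>c$. This presumes that an expression in exponentials can be compared
exactly with a rational in polynomial time. They do not prove this, and we do
not prove it either.

Guessing and checking does work when a precision $k$ is supplied in unary, with
the promise that the optimum is either at most $c$ or above $c+2^{-k}$. Indeed,
the scores are rationals of bit length polynomial in $|R|$ and $|s|$. After
subtracting the largest score at each time, we can evaluate $R(s)$ to within
$2^{-k-2}$ in time polynomial in $|R|$, $|s|$, and $k$. The instances above
satisfy the promise with $k=4(n+1)$, so this promise version is NP-complete.

\section{Equivalence}

Two probabilistic finite automata can be tested for equivalence in polynomial
time \citep{tzeng}. For RNNs, the corresponding problem is already settled by
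Lemma~\ref{lem:main}.

\paragraph{Equivalence:} Given RNNs $R$ and $R'$ over $\Sigma$, decide whether
$R(s)=R'(s)$ for every $s\in\Sigma^*$.

\begin{theorem}\label{thm:eq}
No algorithm decides equivalence, even when $R'$ is the fixed RNN $R_\infty$.
\end{theorem}

\begin{proof}
If $M$ does not halt, $R_M$ is equivalent to $R_\infty$. If $M$ halts, then
$R_M$ is consistent and $R_\infty$ is not.
\end{proof}

\section{Minimization}

The clock passes through the value $1$ once on its way up and once on its way
down. A single neuron cannot tell these two moments apart.

\paragraph{Minimization:} Given an RNN $R$ and $n\in\nat$, decide whether some
RNN over the same alphabet with at most $n$ neurons is equivalent to $R$.

\begin{theorem}\label{thm:min}
No algorithm decides the minimization problem, even for $n=1$.
\end{theorem}

\begin{proof}
If $M$ does not halt, $R_M$ is equivalent to $R_\infty$, which has one neuron.

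Suppose that $M$ halts after $T\ge2$ steps. By~\eqref{eq:tent}, the stopping
probabilities of $R_M$ satisfy $p_0=p_{2T-2}$ and $p_1\ne p_{2T-1}$. An
equivalent RNN $R'$ has the same stopping probabilities,
because~\eqref{eq:unary} determines them inductively from the weights. They are
not constant, so $R'$ has at least one neuron. If it has exactly one, with
values $h'_t$, then $p_t=1/(1+e^{\alpha h'_t+\beta})$ for constants $\alpha\ne0$
and $\beta$. Hence $h'_0=h'_{2T-2}$. Reading one more $a$ gives
$h'_1=h'_{2T-1}$ and thus $p_1=p_{2T-1}$, a contradiction.
\end{proof}

This completes the proof of the Main Theorem. The reductions of \citet{chen}
for the last two problems show in addition that one may take consistent RNNs
and $n=0$. To recover this, give $R_M$ their scores $E_t(a)=0$ and
$E_t(\$)=h_t(\halt)$. Then $p_t\ge\frac12$ for all $t$, so the RNN is
consistent. Moreover $p_0=\frac12$, and $p_t$ is constant exactly when $M$ does
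not halt.

\section{Conclusion}

All four undecidability results follow from a single RNN $R_M$, for which these
statements are equivalent:
\begin{enumerate}
\item The machine $M$ halts.
\item $R_M$ is consistent.
\item $R_M$ gives some string a weight above $\frac12$.
\item $R_M$ is not equivalent to $R_\infty$.
\item $R_M$ is not equivalent to any RNN with at most one neuron.
\end{enumerate}
The construction uses integer parameters and no hidden biases. It relies on
ReLU activations being unbounded, so it does not replace the theorem of
\citet{ss} for saturated activations.

\appendix
\section*{Appendix}

The following argument is classical \citep{minsky}. We allow any number of
counters, so the further reduction to two counters is not needed.

\begin{lemma}
No algorithm decides whether a counter machine halts.
\end{lemma}

\begin{proof}
Take a Turing machine with tape symbols $0,\dots,k-1$, where $0$ is the blank,
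started on a blank tape. Keep its state and the scanned symbol in the state of
the counter machine. Keep the tape to the left and to the right of the head in
counters $\ell$ and $r$, as base-$k$ numbers whose least significant digit is
next to the head. Initially both are zero.

Writing $b$ and moving right replaces $\ell$ by $k\ell+b$, the scanned symbol
by $r\bmod k$, and $r$ by $\lfloor r/k\rfloor$. To update $\ell$, decrement it
to zero while adding $k$ to a scratch counter at each decrement, move the
scratch counter back one unit at a time, and add $b$. To update $r$, decrement
it to zero in a cycle of $k$ states, adding $1$ to the scratch counter at every
$k$-th decrement. The state in which the cycle is left gives $r\bmod k$, which
is kept in the state while the scratch counter is moved back. Left moves are
symmetric. The counter machine enters $\halt$ when the Turing machine halts,
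and halting on a blank tape is undecidable.
\end{proof}

\end{document}
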